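# Bounding the Discrepancy of Posterior Hybrid Bayesian Belief with a Correlation Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian offline reinforcement learning (RL) evaluates a policy under a belief over dynamics models. Posterior Hybrid Bayesian Belief (PhyB), due to Lin, Wang and Zheng, replaces this evaluation by a weighted average over the $k$ worst of $N$ sampled models. Its main theorem asserts that the resulting Bellman operator is a $\gamma$-contraction and bounds the error of the replacement. The published proof applies Hoeffding's inequality to dependent order statistics, and we show that the statement as printed is false. We give a short, elementary proof of a corrected statement, based on the correlation of monotone functions. For fixed weights, the only correction is a factor of 2, which is optimal for every discount factor. For weights recomputed from the Q-function, a lower bound on the temperature is also necessary, and our factor tends to 2 as the temperature grows. The contraction estimate also gives a short proof of monotonic policy improvement.

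## 1. Introduction

An offline dataset rarely determines the transition dynamics. Bayesian methods therefore keep a distribution over models, and pessimistic variants tilt it toward models that predict low values (Guo et al., 2022). PhyB (Lin et al., 2026a) implements the tilt by drawing $N$ models and averaging the $k$ lowest predictions with weights $\alpha_0,\dots,\alpha_{k-1}$.

The justification is Theorem 1 of Lin et al. (2026a). It asserts that the ensemble Bellman operator is a $\gamma$-contraction, that its iterates converge from every starting point to a function $Q^\pi$, and that $Q^\pi$ approximates the posterior objective $\eta(\pi)$. Precisely, with probability at least $1-\delta$,

$$
\big|\mathbb E_{\rho_0,\pi}[Q^\pi]-\eta(\pi)\big|\le\varepsilon_\delta:=\frac{2\gamma R_{\max}}{(1-\gamma)^2}\sqrt{\frac{\sum_{i<k}\alpha_i^2}{2}\,\ln\frac{2|\mathcal S||\mathcal A|}{\delta}}. \tag{1}
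$$

The published proof has two gaps. Its contraction estimate has modulus larger than $\gamma$, although the modulus $\gamma$ is used afterward. It also treats the $k$ lowest predictions as independent. The bounded-differences inequality does not close the second gap, because it replaces $\sum_i\alpha_i^2$ by $N\max_i\alpha_i^2$, which grows with $N$. Marton's conditional transportation inequality removes the dependence on $N$, but its proof requires couplings and the tensorization of relative entropy.

This leads to a question: *Can the discrepancy be bounded by an argument as elementary as Hoeffding's?*

It can, once the statement is corrected. Our contributions are the following.

**Elementary Proof.** One comparison inequality gives the contraction with modulus $\gamma$. The discrepancy bound reduces to an estimate for one binomial variable, which we prove by adding one trial at a time. No concentration theorem is assumed.

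**Necessary Corrections.** We do not prove (1) as printed, because a two-state example violates it for every $\gamma\in(0,1)$. For fixed weights we prove the bound $2\varepsilon_\delta$ and show that 2 is optimal. For recomputed weights we prove $2\kappa\varepsilon_\delta$, where $\kappa$ is explicit and tends to 1 as the temperature grows.

**Policy Optimization.** The same comparison inequality shows that Bregman-regularized policy iteration improves monotonically and converges to the optimal value.

## 2. Preliminaries and Notations

### 2.1. Markov Decision Process and Prior Belief

The state space $\mathcal S$ and action space $\mathcal A$ are finite. The reward satisfies $|r|\le R_{\max}$, the initial distribution is $\rho_0$, and $0<\gamma<1$. Put $M=R_{\max}/(1-\gamma)$. Norms are supremum norms, and inequalities between functions are pointwise. For a policy $\pi$ and a model $\tau$, write

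$$
(\pi Q)(s)=\sum_a\pi(a|s)Q(s,a),\qquad (\tau V)(s,a)=\sum_{s'}\tau(s'|s,a)V(s').
$$

The ensemble $\mathcal T=(\tau_0,\dots,\tau_{N-1})$ is drawn i.i.d. from an arbitrary prior $\mathbb P$. Let $d\le1$ be the supremum of the total variation distance between $\tau(\cdot|s,a)$ and $\tau'(\cdot|s,a)$, over all $(s,a)$ and all $\tau,\tau'$ in the support of $\mathbb P$. Then $\|\tau V-\tau'V\|\le2d\|V\|$. In particular,

$$
\Delta:=2dM
$$

bounds the disagreement between models on any $V$ with $\|V\|\le M$. The *spread* of a vector is its largest entry minus its smallest.

### 2.2. Correlation of Monotone Functions

Let $Y$ be a real random variable, let $Y'$ be an independent copy, and let $\phi,\chi$ be bounded monotone functions. The identity

$$
2\operatorname{Cov}\big(\phi(Y),\chi(Y)\big)=\mathbb E\big[(\phi(Y)-\phi(Y'))(\chi(Y)-\chi(Y'))\big]
$$

gives *Chebyshev's correlation inequality*: the covariance is nonnegative if the two functions are monotone in the same direction, and nonpositive if the directions are opposite.

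The same holds for coordinatewise monotone functions of several independent real variables (Harris, 1960). To see this, condition on the last variable, use induction on the others, and apply the one-variable case to the two conditional means.

## 3. The Discrepancy of PhyB

### 3.1. Formulation

**Definition 1 (Bottom-$k$ Average).** For $x\in\mathbb R^N$ with sorted entries $x_{(0)}\le\dots\le x_{(N-1)}$ and $1\le k\le N$, let

$$
f(x)=\sum_{i<k}\alpha_ix_{(i)},\qquad \sum_{i<k}\alpha_i=1.
$$

We consider two kinds of weights.

- **(F) Fixed:** $\alpha_0\ge\dots\ge\alpha_{k-1}\ge0$ are constants. Set $\kappa=1$.
- **(R) Recomputed:** $\alpha_i\propto e^{-x_{(i)}/\lambda}$ for a temperature $\lambda>0$. Set $\kappa=(1+\Delta/\lambda)e^{\Delta/\lambda}$.

Lin et al. (2026a) define the weights by (R), which makes them nonincreasing, and treat them as constants in the likelihood ratio and in the Hoeffding step. We cover both readings.

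**Definition 2 (Evaluation Operators).** Let

$$
(HV)(s,a)=r(s,a)+\gamma f\big((\tau_0V)(s,a),\dots,(\tau_{N-1}V)(s,a)\big),\qquad \hat HV=\mathbb E_{\mathcal T}[HV].
$$

The ensemble operator is $\mathcal B^\pi Q=H(\pi Q)$, and the posterior operator is $\hat{\mathcal B}^\pi Q=\hat H(\pi Q)$.

The PhyB posterior is defined so that its Bellman operator is this mean. As in the original proof, the objective is $\eta(\pi)=\mathbb E_{\rho_0,\pi}[\hat Q^\pi]$, where $\hat Q^\pi$ is the fixed point of $\hat{\mathcal B}^\pi$.

In case (F), call every function *admissible*. In case (R), call a function $V$ on $\mathcal S$ or $\mathcal S\times\mathcal A$ admissible if $2d\|V\|\le\lambda$. When $\lambda>\Delta$, the admissible functions form a closed ball of radius greater than $M$, possibly infinite.

**Theorem 1 (Contraction and Discrepancy).** *Assume (F), or (R) with $\lambda>\Delta$. Fix a policy $\pi$ and $\delta\in(0,1)$. The operators $\mathcal B^\pi$ and $\hat{\mathcal B}^\pi$ are $\gamma$-contractions of the set of admissible functions. From any initial function, admissible or not, their iterates converge to their unique fixed points $Q^\pi$ and $\hat Q^\pi$. With probability at least $1-\delta$,*

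$$
\big|\mathbb E_{\rho_0,\pi}[Q^\pi]-\eta(\pi)\big|\le\|Q^\pi-\hat Q^\pi\|\le2\kappa d\,\varepsilon_\delta. \tag{2}
$$

*In case (R), this holds even with $\sum_i\alpha_i^2$ replaced by its smallest possible value $1/k$.*

**Remark (The Printed Constant).** Since $d\le1$, the bound is at most $2\kappa\varepsilon_\delta$. It implies (1) as printed whenever $d\le1/(2\kappa)$.

**Remark (Temperature).** The original proof assumes $\lambda>\gamma\Delta_{\max}/(2(1-\gamma))$, although the theorem does not state this. There $\Delta_{\max}$ is the largest spread of the model predictions. Taken over all ensembles and all $\|Q\|\le M$, it equals $\Delta$. For $\gamma\ge2/3$, that assumption implies ours, and at $\gamma=0.99$ it gives $\kappa<1.05$. Section 5.2 shows that the threshold $\Delta$ cannot be lowered uniformly in $k$, for any $\gamma$.

### 3.2. Theoretical Analysis

Theorem 1 rests on one deterministic and one probabilistic estimate, both under its hypotheses. The proofs are in Appendix A.

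**Proposition 1 (Comparison).** *For admissible $V$ and $V'$,*

$$
HV-HV'\le\gamma\max_s\big(V(s)-V'(s)\big), \tag{3}
$$

*and the same holds for $\hat H$.*

For $i<k$, put $w_i=\alpha_i$ in case (F) and $w_i=\kappa/k$ in case (R). Put $w_i=0$ for $i\ge k$, and let $\sigma^2=\sum_iw_i^2$. The sequence $(w_i)$ is nonincreasing.

**Proposition 2 (Concentration).** *Let $X=(X_0,\dots,X_{N-1})$ have i.i.d. entries in an interval of length $\Delta$. For every real $\theta$,*

$$
\mathbb E\,e^{\theta(f(X)-\mathbb Ef(X))}\le e^{\theta^2\Delta^2\sigma^2/2}.
$$

**Remark (Independence of $N$).** The weight carried by the predictions below a threshold is $w_0+\dots+w_{Z-1}$, where $Z$ is binomial. Each new prediction below the threshold uses a new weight. Thus each $w_i^2$ enters the estimate only once, however large $N$ is.

## 4. Regularized Policy Optimization

Proposition 1 also gives the improvement guarantee in Theorem 5 of Lin et al. (2026a). This section is not needed for Theorem 1.

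Here $H$ stands for either of the two backups in Definition 2, and $V^\pi$ is the solution of $V^\pi=\pi HV^\pi$. For the posterior backup, $\mathbb E_{\rho_0}[V^\pi]=\eta(\pi)$. Let $\psi$ be continuous and convex on the action simplex, and let $\beta>0$. We assume that $\psi$ is differentiable at the iterates, so that the Bregman divergence $D_\psi(p,\mu)=\psi(p)-\psi(\mu)-\langle\nabla\psi(\mu),p-\mu\rangle$ is defined there.

**Definition 3 (Bregman-Regularized Iteration).** Put

$$
(\Gamma_\mu Q)(s)=\max_p\big\{\langle p,Q(s,\cdot)\rangle-\beta D_\psi(p,\mu(\cdot|s))\big\},
$$

where $p$ ranges over distributions on $\mathcal A$. Given $\pi_i$, let $Q_i$ be the fixed point of $H\Gamma_{\pi_i}$, and let $\pi_{i+1}$ attain the maximum in $\Gamma_{\pi_i}Q_i$.

**Theorem 2 (Monotonic Improvement).** *Under the hypotheses of Theorem 1, each $H\Gamma_{\pi_i}$ is a $\gamma$-contraction of the set of admissible functions. Moreover, $V^{\pi_i}\le V^{\pi_{i+1}}$ for all $i$, and $V^{\pi_i}\to\sup_\pi V^\pi$.*

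## 5. Counterexamples

We consider two research questions (RQs).

**Constant (RQ1):** Can the factor 2 in (2) be reduced?

**Temperature (RQ2):** Can the restrictions in case (R) be dropped?

One example answers both. It has states $0$ and $1$, a single action, initial state $0$, and rewards $r(0)=-R_{\max}$ and $r(1)=R_{\max}>0$. The prior is supported on two models: $\tau^-$ leaves each state in place, and $\tau^+$ sends both states to $1$. Thus $d=1$ and $\Delta=2M$. The calculations are in Appendix B.

### 5.1. Constant (RQ1)

**Proposition 3.** *Fix $\gamma\in(0,1)$ and $0<C<2$. Take $N=k^2$, $\mathbb P(\tau^-)=1/k$ and $\alpha_i=1/k$. For every sufficiently small $\delta$, and then all sufficiently large $k$,*

$$
\Pr\big(Q^\pi(0)-\eta(\pi)>C\varepsilon_\delta\big)>\delta.
$$

*For $C=1$, one may take $\delta=0.01$. For each such $\delta$ and $k$, the conclusion also holds in case (R) for all sufficiently large $\lambda$.*

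**Remark (Small $k$).** The counterexample needs large $k$. The left side of (1) never exceeds $2\gamma M$, so (1) holds trivially if $k\le(\ln2)/(2(1-\gamma)^2)$. At $\gamma=0.99$ this covers $k\le3465$, including the value $k=5$ in the original experiments.

### 5.2. Temperature (RQ2)

**Proposition 4.** *In case (R), let $k=N\ge2$, and suppose the ensemble contains exactly one copy of $\tau^+$. For no $\lambda$ is $\mathcal B^\pi$ a $\gamma$-contraction on the space of all functions. If $\lambda<\Delta$ and $k$ is large, it is not a $\gamma$-contraction even on $\{\|Q\|\le M\}$.*

## 6. Related Works

### 6.1. Pessimistic Bellman Operators

Guo et al. (2022) prove contraction and monotonic improvement for the expectation of a single order statistic. Lin et al. (2026a) introduce the weighted version, and theirs is the only earlier proof of the discrepancy bound that we know. We keep two of their steps and reprove both: the derivative of the Boltzmann average, and the standard reduction to a Bellman residual at $\hat Q^\pi$.

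Deducing contraction from monotonicity and the response to constant shifts goes back to Blackwell (1965). Here it replaces the gradient-norm estimate in the original proof. Boltzmann averages are known to fail non-expansiveness (Littman & Szepesvári, 1996; Asadi & Littman, 2017), and Proposition 4 is an instance of that failure. Lin et al. (2026b) give a related example for another critic-dependent posterior. Theorem 2 follows the usual analysis of regularized policy iteration (Geist et al., 2019) and uses the three-point inequality of Chen & Teboulle (1993).

### 6.2. Concentration of Order Statistics

Boucheron & Thomas (2012) study individual order statistics, and Prashanth & Bhat (2022) study empirical spectral risk measures. The inequality in Proposition 2 is not new. It can be deduced, with the same constant, from the transportation inequalities of Marton (1996) and Samson (2000); see Boucheron et al. (2013, Chapter 8).

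The closest precedent for our proof is Lemma C.1 of Chekuri et al. (2009). They bound exponential moments of submodular functions by adding one variable at a time and applying a correlation inequality, which gives Poisson-type tails. We borrow that induction. We apply it to a product whose factors depend on the sign of $\theta$, and this gives Gaussian tails on both sides with the optimal constant. Writing order statistics as integrals over thresholds is standard. Comparing two increasing functions whose difference is also increasing is a device familiar from Newman (1980).

## 7. Discussion and Conclusion

Both halves of the PhyB approximation theorem follow from monotonicity. Monotonicity of the bottom-$k$ average gives the contraction, and monotonicity of the weights gives the concentration. For fixed weights, we obtain every assertion of the original theorem, with the smallest universal constant for which it is true. For recomputed weights, the factor 2 and the temperature threshold are necessary. We have not determined whether the remaining factor $\kappa$ can be removed.

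## A. Proofs

Write $L(x)=\sum_{i<k}w_ix_{(i)}$. In case (F), $L=f$.

**Lemma 1 (Monotonicity).** *Let $x\le y$. In case (F), $f(x)\le f(y)$. In case (R), if $x$ and $y$ have spread at most $D\le\lambda$, then*

$$
0\le f(y)-f(x)\le\frac{(1+D/\lambda)e^{D/\lambda}}{k}\sum_{i<k}\big(y_{(i)}-x_{(i)}\big).
$$

*Proof.* Sorting preserves the coordinatewise order, which settles case (F). In case (R), $f$ is the function $F(u)=\sum_iu_ie^{-u_i/\lambda}\big/\sum_ie^{-u_i/\lambda}$ of the $k$ lowest entries, and

$$
\partial_iF(u)=\alpha_i\Big(1-\frac{u_i-F(u)}{\lambda}\Big).
$$

On the segment from $(x_{(i)})_{i<k}$ to $(y_{(i)})_{i<k}$, the spread is at most $D$. Hence $|u_i-F(u)|\le D$ and $\alpha_i\le e^{D/\lambda}/k$ there. Integrate along the segment. ∎

**Proof of Proposition 1.** Fix $(s,a)$, and put $m=\max(V-V')$, $x_j=(\tau_jV)(s,a)$ and $x'_j=(\tau_jV')(s,a)$. Then $x\le x'+m\mathbf 1$. In case (R), admissibility gives both vectors spread at most $\lambda$. A constant shift does not change the weights, so Lemma 1 gives

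$$
f(x)\le f(x'+m\mathbf 1)=f(x')+m.
$$

This is (3). Taking expectations gives it for $\hat H$. ∎

**Lemma 2 (Binomial Estimate).** *Let $Z\sim\operatorname{Bin}(N,p)$ and $g(z)=\sum_{i<z}w_i$. For every real $\theta$,*

$$
\mathbb E\,e^{\theta(g(Z)-\mathbb Eg(Z))}\le e^{\theta^2\sigma^2/2}.
$$

*Proof.* Define

$$
b_i=\begin{cases}\theta w_i,&\theta\ge0,\\ e^{\theta w_i}-1,&\theta<0,\end{cases}
\qquad \Pi(z)=\prod_{i<z}(1+b_i),\qquad \Sigma(z)=\sum_{i<z}b_i.
$$

For $\theta\ge0$, the positive function $\Pi(z)$ is nondecreasing and $b_z$ is nonincreasing. For $\theta<0$, both directions are reversed. Let $Z_n$ count the successes in the first $n$ trials. Conditioning on $Z_n$ and applying Chebyshev's correlation inequality gives

$$
\mathbb E\,\Pi(Z_{n+1})=\mathbb E\big[\Pi(Z_n)(1+pb_{Z_n})\big]\le\mathbb E\,\Pi(Z_n)\,\big(1+p\,\mathbb Eb_{Z_n}\big)\le\mathbb E\,\Pi(Z_n)\,e^{p\,\mathbb Eb_{Z_n}}.
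$$

Since $p\,\mathbb Eb_{Z_n}=\mathbb E\,\Sigma(Z_{n+1})-\mathbb E\,\Sigma(Z_n)$, the exponents telescope:

$$
\mathbb E\,\Pi(Z)\le e^{\mathbb E\,\Sigma(Z)}. \tag{4}
$$

- If $\theta\ge0$, then $\Sigma=\theta g$ and $\Pi\ge e^{\theta g-\theta^2\sigma^2/2}$, because $\ln(1+t)\ge t-t^2/2$ for $t\ge0$.
- If $\theta<0$, then $\Pi=e^{\theta g}$ and $\Sigma\le\theta g+\theta^2\sigma^2/2$, because $e^t-1\le t+t^2/2$ for $t\le0$.

In either case, (4) gives the claim. ∎

**Proof of Proposition 2.** Let the interval be $I=[c,c+\Delta]$. For $u\in[0,1]$, the count $Z(u)=\#\{j:X_j\le c+u\Delta\}$ is binomial, and

$$
X_{(i)}=c+\Delta-\Delta\int_0^1\mathbf 1\{i<Z(u)\}\,du.
$$

Multiplying by $w_i$, summing and centering, we get

$$
L-\mathbb EL=-\Delta\int_0^1\big(g(Z(u))-\mathbb Eg(Z(u))\big)\,du,
$$

where $L=L(X)$. Jensen's inequality in $u$ and Lemma 2 give

$$
\mathbb E\,e^{\theta(L-\mathbb EL)}\le\int_0^1\mathbb E\,e^{-\theta\Delta(g(Z(u))-\mathbb Eg(Z(u)))}\,du\le e^{\theta^2\Delta^2\sigma^2/2}.
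$$

This settles case (F).

In case (R), Lemma 1 with $D=\Delta$ says that $f$ and $h=L-f$ are both nondecreasing on $I^N$. Thus $e^{\theta f}$ and $e^{\theta h}$ are monotone in the same direction. The inequalities of Harris and Jensen give

$$
\mathbb E\,e^{\theta(L-\mathbb EL)}\ge\mathbb E\,e^{\theta(f-\mathbb Ef)}\;\mathbb E\,e^{\theta(h-\mathbb Eh)}\ge\mathbb E\,e^{\theta(f-\mathbb Ef)},
$$

so the bound for $L$ also holds for $f$. ∎

**Proof of Theorem 1.** Let $\mathcal B$ be either operator. Since $f$ is a convex combination of its arguments, every $Q$ satisfies $\|\mathcal BQ\|\le R_{\max}+\gamma\|Q\|$. Equivalently,

$$
\|\mathcal BQ\|-M\le\gamma\big(\|Q\|-M\big).
$$

Hence the admissible set is invariant, every orbit enters it, and every fixed point has norm at most $M$. Applying (3) in both orders shows that $\mathcal B$ is a $\gamma$-contraction on that set. Banach's theorem gives the assertions about fixed points and convergence.

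Next, $\|Q^\pi-\hat Q^\pi\|\le\|\mathcal B^\pi Q^\pi-\mathcal B^\pi\hat Q^\pi\|+\|\mathcal B^\pi\hat Q^\pi-\hat{\mathcal B}^\pi\hat Q^\pi\|$, so

$$
\|Q^\pi-\hat Q^\pi\|\le\frac{\|\mathcal B^\pi\hat Q^\pi-\hat{\mathcal B}^\pi\hat Q^\pi\|}{1-\gamma}. \tag{5}
$$

The function $\hat Q^\pi$ is deterministic and has norm at most $M$. For each $(s,a)$, the variables $X_j=(\tau_j(\pi\hat Q^\pi))(s,a)$ are therefore i.i.d. in an interval of length $\Delta$. The corresponding entry of the residual in (5) is $\gamma(f(X)-\mathbb Ef(X))$.

If $\Delta=0$, the residual vanishes. Otherwise, Proposition 2 and Markov's inequality with $\theta=\pm t/(\Delta\sigma)^2$ give

$$
\Pr\big(|f(X)-\mathbb Ef(X)|>t\big)\le2e^{-t^2/(2\Delta^2\sigma^2)}.
$$

By a union bound over $(s,a)$, with probability at least $1-\delta$,

$$
\|Q^\pi-\hat Q^\pi\|\le\frac{\gamma\Delta}{1-\gamma}\sqrt{2\sigma^2\ln\frac{2|\mathcal S||\mathcal A|}{\delta}}.
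$$

Here $\Delta=2dR_{\max}/(1-\gamma)$. Also $\sigma^2=\sum_i\alpha_i^2$ in case (F), and $\sigma^2=\kappa^2/k\le\kappa^2\sum_i\alpha_i^2$ in case (R). This is the second inequality in (2). The first follows by averaging over $\rho_0$ and $\pi$. ∎

**Proof of Theorem 2.** The map $\Gamma_\mu$ is 1-Lipschitz and satisfies $\mu Q\le\Gamma_\mu Q\le\max_aQ(\cdot,a)$, so it does not increase norms. The first paragraph of the preceding proof therefore applies to $H\Gamma_\mu$.

If $V$ is admissible and $\pi HV\le V$, then (3) gives $\max(V^\pi-V)\le\gamma\max(V^\pi-V)$, and hence $V^\pi\le V$. Symmetrically, $V\le\pi HV$ implies $V\le V^\pi$.

Put $V_i=\Gamma_{\pi_i}Q_i$, so that $Q_i=HV_i$ and $\|V_i\|\le M$. Since $D_\psi$ is nonnegative and vanishes on the diagonal,

$$
\pi_iHV_i\le V_i\le\pi_{i+1}HV_i.
$$

Thus $V^{\pi_i}\le V_i\le V^{\pi_{i+1}}$, and both sequences increase to a common limit $V_\infty$.

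To identify the limit, fix $s$ and suppress it from the notation. The function $\Phi(p)=\langle p,Q_i\rangle-\beta D_\psi(p,\pi_i)$ is $-\beta\psi$ plus an affine function, so

$$
\Phi(p)=V_i+\langle\nabla\Phi(\pi_{i+1}),p-\pi_{i+1}\rangle-\beta D_\psi(p,\pi_{i+1}).
$$

The middle term is nonpositive because $\pi_{i+1}$ maximizes $\Phi$. Hence

$$
\langle p,HV_i\rangle-V_i\le\beta\big(D_\psi(p,\pi_i)-D_\psi(p,\pi_{i+1})\big).
$$

The left side converges, and its partial sums are at most $\beta D_\psi(p,\pi_0)$. Its limit is therefore nonpositive. So $\pi HV_\infty\le V_\infty$ for every policy $\pi$, which gives $V^\pi\le V_\infty$. ∎

## B. Calculations for the Counterexamples

**Proof of Proposition 3.** Let $Z\sim\operatorname{Bin}(k^2,1/k)$ count the copies of $\tau^-$, and put $U=(k-Z)_+/k$. Whenever $Q(0)\le Q(1)$,

$$
\mathcal B^\pi Q(0)=-R_{\max}+\gamma\big[(1-U)Q(0)+UQ(1)\big],\qquad \mathcal B^\pi Q(1)=R_{\max}+\gamma Q(1).
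$$

The same formulas hold for $\hat{\mathcal B}^\pi$ with $\mathbb EU$ in place of $U$. Solving them gives $Q^\pi(1)=\hat Q^\pi(1)=M$ and

$$
Q^\pi(0)=-M+\varphi(U),\qquad \eta(\pi)=-M+\varphi(\mathbb EU),\qquad \varphi(u)=\frac{2\gamma Mu}{1-\gamma+\gamma u}.
$$

These solutions satisfy $Q(0)<Q(1)$, so they are the unique fixed points. Note that $\varphi(u)=Ku+O(u^2)$, where $K=2\gamma R_{\max}/(1-\gamma)^2$.

The variable $Z$ has mean $k$ and variance $k-1$. By the central limit theorem, $\sqrt k\,U$ converges in distribution to $G_+$, where $G$ is standard normal. Since $\mathbb E[kU^2]\le1$, we also have $\sqrt k\,\mathbb EU\to\mathbb EG_+=1/\sqrt{2\pi}$. Here $\varepsilon_\delta=K\sqrt{\ln(4/\delta)/(2k)}$, so

$$
\lim_{k\to\infty}\Pr\big(Q^\pi(0)-\eta(\pi)>C\varepsilon_\delta\big)=\Pr\Big(G>\frac1{\sqrt{2\pi}}+C\sqrt{\tfrac12\ln(4/\delta)}\Big).
$$

As $\delta\to0$, the right side is $\delta^{C^2/4+o(1)}$, which eventually exceeds $\delta$ because $C<2$. For $C=1$ and $\delta=0.01$, the threshold is below $2.13$, and the probability exceeds $0.016$.

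For case (R), fix such $\delta$ and $k$, and let $\lambda\to\infty$. The weights tend to $1/k$ uniformly over ensembles and over $\|Q\|\le M$. Both operators therefore converge uniformly on that ball to the operators above, and their fixed points converge by the argument for (5). There are finitely many possible ensembles, so all the strict violations persist for large $\lambda$. ∎

**Proof of Proposition 4.** For $t>0$, let $Q_t(0)=-t/2$ and $Q_t(1)=t/2$. Then $\|Q_t-Q_{t'}\|=|t-t'|/2$, while

$$
\mathcal B^\pi Q_t(0)=-R_{\max}+\gamma\Big(-\frac t2+v(t)\Big),\qquad v(t)=\frac{t}{1+(k-1)e^{t/\lambda}}.
$$

Thus $\mathcal B^\pi$ fails to be $\gamma$-Lipschitz near $Q_t$ whenever $v'(t)<0$, that is, whenever

$$
(k-1)e^{t/\lambda}\Big(\frac t\lambda-1\Big)>1.
$$

For any $\lambda$ and $k\ge2$, this holds for large $t$. If $\lambda<\Delta=2M$, it holds for any fixed $t\in(\lambda,2M)$ once $k$ is large, and then $\|Q_t\|<M$. ∎
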